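# Sharp limits on the number of principal components in kernel functional average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the consistency theorems of Affossogbe, Nkiet and Ogouyandjou for kernel functional average variance estimation (FAVE) can be extended. Let $h$ be the bandwidth, $e_n$ the trimming level and $t_D$ the smallest retained eigenvalue. Assume a nonnegative kernel, the linearity and constant variance conditions, and four moments. Then FAVE with principal components is consistent in operator norm, without any smoothness, whenever $nhe_nt_D^2$ stays bounded away from zero. If $\sqrt n\,t_D\to\infty$, this condition is also necessary, for every covariance operator with bounded ratios of consecutive eigenvalues. When it fails, there is a linear model in which the leading estimated index becomes uncorrelated with the true index along a subsequence. For bounded predictors we obtain a convergence rate for the directions. It contains a term absent from functional linear regression, and we show that this term is attained for polynomial spectra.

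## 1. Introduction

Regression on a random curve $X\in\mathcal H=L^2([0,1])$ is often studied through the semiparametric model
$$Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\varepsilon),\tag{1}$$
where $\varepsilon$ is independent of $X$ and $g$ is unknown. The target is the effective dimension reduction (EDR) space $\mathcal S=\operatorname{span}(\beta_1,\dots,\beta_K)$. For vector predictors, the classical methods are sliced inverse regression (SIR), due to Li [8], and sliced average variance estimation (SAVE), due to Cook and Weisberg [4]. Kernel versions were given by Zhu and Fang [15] and Zhu and Zhu [16]. Ferré and Yao [6] carried SIR over to curves, Lian and Li [10] did so for SAVE, and Affossogbe, Nkiet and Ogouyandjou [1] introduced the kernel form of functional SAVE, called FAVE.

FAVE inverts the covariance operator on a space of dimension $D$, on which its smallest eigenvalue is $t_D$. In [1], consistency is stated under $n^\gamma t_D^2\to\infty$ for the operator and under $n^\gamma t_D^{5/2}\to\infty$ for the directions, with $\gamma<1/4$. No rate is given for the directions, and the simulations there show sensitivity to $D$.

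Sharp results are known for SIR. Lin, Zhao and Liu [11] found its consistency threshold in growing dimension, and Chen et al. [3] proved that functional SIR attains the minimax rate of functional linear regression [7]. For SAVE, the closest work is that of Li and Zhu [9]. They showed in fixed dimension that squaring a local covariance matrix based on $m$ points creates a fourth-moment bias of order $1/m$. That bias is the starting point of our examples. To our knowledge, its effect on the estimated directions had not been determined for functional predictors.

We find the exact consistency condition for FAVE under four moments. For bounded predictors, we find the exact order of the error caused by this bias when the spectrum is polynomial. Our lower bounds concern FAVE and its sliced counterpart, not arbitrary estimators. Each is attained by one fixed distribution.

Sections 2 and 3 describe the operator and its estimator. The theorems are stated in Section 4, the two examples are built in Section 5, and Section 6 contains the proofs.

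## 2. The FAVE operator

We write $xy^*$ for the operator $z\mapsto\langle y,z\rangle x$, $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_k$ for Schatten norms. Positive constants $c,C$ may depend on the law and the kernel, but not on $n$.

The predictor is centered. Its covariance $\Gamma=\mathbb E(XX^*)$ is injective, with eigenvalues $\alpha_1\ge\alpha_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_j$. Choose $B:\mathbb R^K\to\mathcal H$ with range $\mathcal S$ and $B^*\Gamma B=I$, and put $U=B^*X$. We keep the first three assumptions of [1]:

$(\mathscr A_1)$: $\mathbb E(X|U)$ is linear in $U$;

$(\mathscr A_2)$: $\operatorname{Var}(X|U)$ is nonrandom;

$(\mathscr A_3)$: $\mathbb E\|X\|^4<\infty$.

Let $L=\Gamma B$, $V=X-LU$ and $\Gamma_0=\Gamma-LL^*$. Under (1), these assumptions give
$$\mathbb E(V|U,Y)=0,\qquad \mathbb E(VV^*|U,Y)=\Gamma_0,\qquad B^*V=0,\qquad\Gamma_0B=0.\tag{2}$$
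Put $\rho(Y)=\mathbb E(U|Y)$ and $a(Y)=\operatorname{Var}(U|Y)-I$, so that $\mathbb Ea=-\mathbb E\rho\rho^*$. Then $\operatorname{Var}(X|Y)=\Gamma+La(Y)L^*$, and the operator of interest is
$$\Gamma_I=\mathbb E\big[(I-\Gamma^{-1}\operatorname{Var}(X|Y))^2\big]=B\Lambda L^*,\qquad\Lambda=\mathbb E[a(Y)^2].$$
It is bounded, and its nonzero eigenvalues are those of $\Lambda$.

## 3. The kernel estimator

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample, and write $\operatorname{Av}$ for $n^{-1}\sum_{i=1}^n$. Given a kernel $\mathcal K$, set
$$w_{ij}=\frac{\mathcal K((Y_j-Y_i)/h)}{\max\{\sum_l\mathcal K((Y_l-Y_i)/h),\ nhe_n\}},\qquad \hat r_i=\sum_jw_{ij}X_j,\qquad \hat C_i=\sum_jw_{ij}X_jX_j^*-\hat r_i\hat r_i^*.$$
Let $\hat\Gamma=\operatorname{Av}X_iX_i^*$. Let $\hat\Pi$ project onto the span $\hat S_D$ of its $D$ leading eigenvectors, and let $Q$ be the pseudo-inverse of $\hat\Pi\hat\Gamma\hat\Pi$. The estimator of [1] is
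$$\hat\Gamma_{I}=Q\hat G,\qquad \hat G=\operatorname{Av}\big(2\hat r_i\hat r_i^*+\hat C_iQ\hat C_i\big)-\hat\Gamma.$$
On $\hat S_D$ it is self-adjoint for the form $\langle\cdot,\hat\Gamma\cdot\rangle$. We denote its eigenvalues there by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and corresponding unit eigenvectors by $\hat\beta_1,\hat\beta_2,\dots$.

## 4. Asymptotic study of $\hat\Gamma_I$

Write $t=t_D=\alpha_D$. The following two assumptions are in force throughout.

$(\mathscr H_1)$: $c_0\mathbf 1_{[-b_0,b_0]}\le\mathcal K\le\mathbf 1_{[-b_1,b_1]}$ for some $c_0,b_0,b_1>0$.

$(\mathscr H_2)$: $h,e_n,D$ are deterministic, with $h\to0$, $e_n\to0$, $nhe_n\to\infty$ and $D\to\infty$.

We consider two settings, each with its own *local sample size* $m$.

**(G)** The law of $Y$ is arbitrary, and $m=nhe_n$.

**(R)** $Y$ has a density supported on a compact interval and bounded away from zero there, $nh/\log n\to\infty$, and $m=nh$.

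**Remark 1.** Three further assumptions of [1] cannot be kept, because they cannot be satisfied as stated.

- A nonnegative kernel cannot have order greater than two, as $(\mathscr A_7)$ requires.
- $(\mathscr A_4)$ requires $\Gamma^{-1}\operatorname{Var}(X|Y)=I+Ba(Y)L^*$ to be Hilbert–Schmidt, which it never is.
- $(\mathscr A_{10})$ implies $\sqrt n\,\mathbb P(f(Y)<e_n)\to0$, where $f$ is the density of $Y$, because $\mathbb E(XX^*|Y)\ge\Gamma_0\neq0$. But under $(\mathscr A_8)$, $f$ is Lipschitz, so it lies between $e_n/4$ and $3e_n/4$ on an interval of length $ce_n$. The probability is thus at least $ce_n^2$, while $(\mathscr A_9)$ forces $\sqrt n\,e_n^2\to\infty$.

We begin with consistency.

**Theorem 4.1.** *Assume $(\mathscr A_1)$–$(\mathscr A_3)$, in setting (G) or (R). If $\liminf mt_D^2>0$, then $\|\hat\Gamma_I-\Gamma_I\|=o_p(1)$. If moreover $\Gamma_I$ has $K$ distinct positive eigenvalues, then $\hat\beta_1,\dots,\hat\beta_K$ converge in probability, up to sign, to the corresponding unit eigenvectors.*

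The condition cannot be weakened, even for a prescribed covariance.

**Theorem 4.2.** *Let $\Gamma$ satisfy $\sup_j\alpha_j/\alpha_{j+1}<\infty$. In setting (G) or (R), suppose that $\sqrt n\,t_D\to\infty$ and $\liminf mt_D^2=0$. Then there is a law in that setting, with covariance $\Gamma$, satisfying $(\mathscr A_1)$–$(\mathscr A_3)$ with $K=\operatorname{rank}\Gamma_I=1$ and $\beta_1=\phi_1$, for which the following limits hold in probability along a subsequence:*
$$\hat\lambda_1\to\infty,\qquad\langle\hat\beta_1,\beta_1\rangle\to0,\qquad\frac{\langle\hat\beta_1,\Gamma\beta_1\rangle^2}{\langle\hat\beta_1,\Gamma\hat\beta_1\rangle\langle\beta_1,\Gamma\beta_1\rangle}\to0.$$

**Remark 2.** The condition of [1] for the directions requires $t_D\gg n^{-1/10}$. The true boundary in (G) is $(nhe_n)^{-1/2}$, which is below $n^{-3/8}$ for the tuning of [1], where $he_n\gg n^{-1/4}$. For the Brownian covariance, the restriction $D\ll n^{1/20}$ becomes $D=O(m^{1/4})$.

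The hypothesis $\|\hat\Gamma_D-\Gamma_D\|=o_p(t_D)$ of [1] on the truncated covariances is not needed in Theorem 4.1. Nor does it prevent the failure in Theorem 4.2: for $\alpha_j=2^{-j}$ it follows from $\sqrt n\,t_D\to\infty$ and the Davis–Kahan theorem [5].

We turn to rates. Put $A=\Gamma+tI$, and let $\Pi'$ project onto $\operatorname{span}\{\phi_j:\alpha_j\ge2t\}$. For bounded $X$, define
$$N=\operatorname{tr}(A^{-1}\Gamma),\qquad\kappa=\operatorname{ess\,sup}\langle X,A^{-1}X\rangle.$$
Here $N$ is the effective dimension used in [2], and $D/2\le N\le\kappa\le C/t$. Set
$$\epsilon_0=\|(I-\Pi')B\|,\qquad\epsilon_1=\sqrt{\frac N{nt}},\qquad\epsilon_2=\frac1m\sqrt{\frac{\kappa N}t}.$$
The truncation error $\epsilon_0$ always tends to zero.

**Theorem 4.3.** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$ and that $\|X\|$ is bounded, in setting (G) or (R). If $\epsilon_1+\epsilon_2\to0$, then $\|\hat\Gamma_I-\Gamma_I\|=o_p(1)$. If also $\operatorname{rank}\Gamma_I=K$, then*
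$$\max_{k\le K}\operatorname{dist}(\hat\beta_k,\mathcal S)=O_p(\epsilon_0+\epsilon_1+\epsilon_2).$$

The first two terms are the usual ones in functional linear regression. The third cannot be reduced.

**Theorem 4.4.** *Let $\alpha_j\asymp j^{-p}$ and $1<q\le p$. There is a law with covariance $\Gamma$, bounded $X$ and uniform $Y$, satisfying $(\mathscr A_1)$ and $(\mathscr A_2)$ with $K=\operatorname{rank}\Gamma_I=1$, $\beta_1=\phi_1$ and $\kappa\asymp D^q$, that has the following property. For every tuning in setting (R) such that $\epsilon_1=o(\epsilon_2)$ and $\epsilon_2=O(1)$,*
$$\frac{\epsilon_2}{\operatorname{dist}(\hat\beta_1,\mathcal S)}=O_p(1),\qquad\text{where}\quad\epsilon_2\asymp\frac{D^{(p+q+1)/2}}{nh}.$$
*In particular, $\hat\beta_1$ is inconsistent when $\epsilon_1\to0$ and $\epsilon_2\asymp1$.*

**Remark 3.** These theorems have three consequences for bounded predictors.

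(a) In (R), $\epsilon_2=O(\epsilon_1)$ exactly when $h\gtrsim\sqrt{\kappa/n}$. Suppose that $\alpha_j\asymp j^{-p}$, $|\langle\beta_k,\phi_j\rangle|\le Cj^{-s}$ with $s>1/2$, and $D\asymp n^{1/(p+2s)}$. Such bandwidths then give the squared error $n^{-(2s-1)/(p+2s)}$ of [3, 7]. Theorem 4.4 shows that this rate is lost for bandwidths of smaller order, as long as $\epsilon_2$ stays bounded.

(b) Since $tN\to0$, consistency holds whenever $\liminf nt_D^2>0$ and $\liminf mt_D^{3/2}>0$. The exponent $3/2$ cannot be lowered: in Theorem 4.4, take $q=p$ close to $1$, $D^{2p}\asymp n$ and $nh\asymp D^{p+1/2}$.

(c) Take the Brownian covariance, setting (R) and $h\asymp n^{-1/5}$. Then FAVE is consistent if $D=o(n^{8/25})$, and it can fail if $D\asymp n^{8/25}$.

**Remark 4.** The proofs use the weights only through Lemmas 6.1 and 6.6. Suppose instead that the ordered sample is cut into slices of $m$ points, with $m\to\infty$, $m/n\to0$ and $w_{ij}=1/m$ within slices. Then $\sum_jw_{ij}^2=1/m$. Lemma 6.1 holds with slices as cells, since only boundedly many slices meeting a given compact set have diameter above a given $\delta>0$. All four theorems therefore hold for the sliced estimator, with a uniform response in the lower bounds.

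## 5. Two models

In both models $X=\sum_j\sqrt{\alpha_j}\,\zeta_j\phi_j$ and $U=\zeta_1$. We call *uniform pair* the law in which $U$ is a symmetric sign and $Y=U(2\sqrt\varepsilon-1)$, with $\varepsilon$ uniform on $[0,1]$. Then $Y$ is uniform on $[-1,1]$, $\rho(Y)=Y$ and $\Lambda=1/5$.

**Model 1** (for Theorem 4.2). Choose a subsequence $n_\ell$. At $n=n_\ell$, let $j_\ell$ be the largest $j$ with $\alpha_j\ge2t$, and put $\pi_\ell=2^\ell t^2$ and $\tau_\ell=4^{-\ell}/e_n$. The hypotheses allow us to arrange that $2\le j_1<j_2<\cdots$ and
$$m\ge1,\qquad mt^2\le2^{-8\ell},\qquad nt^2\ge4^\ell,\qquad\tau_1\ge2,\qquad\tau_\ell\ge2^\ell\tau_{\ell-1}.\tag{3}$$
The scores are independent. The score $\zeta_{j_\ell}$ equals $\pm\pi_\ell^{-1/2}$ with probability $\pi_\ell/2$ each, and is zero otherwise. The remaining $\zeta_j$, $j\ge2$, are standard normal. Independence gives $(\mathscr A_1)$ and $(\mathscr A_2)$. Since $\alpha_{j_\ell}\le Ct$, we have $\sum_j\alpha_j^2\,\mathbb E\zeta_j^4<\infty$, which gives $(\mathscr A_3)$.

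In (R), $(U,Y)$ is the uniform pair. In (G), we take the linear model
$$Y=U+\varepsilon,\qquad U\sim\mathcal N(0,1),\qquad\varepsilon\sim\sum_{\ell\ge1}2^{-\ell}\mathcal N(0,\tau_\ell^2-1).$$
Here $Y$ has a positive density with bounded derivatives of all orders. Also $\mathbb E(U\sin Y)>0$, so $\rho\ne0$ and $\Lambda\ge(\mathbb E\rho^2)^2>0$.

**Model 2** (for Theorem 4.4). Let $(U,Y)$ be the uniform pair. Independently, draw independent symmetric signs $\sigma_j$ and a level $S\ge1$ with $\mathbb P(S=\ell)=\pi_\ell\propto2^{\ell(1-q)}$. For $\ell\ge1$ and $2^\ell<j<2^{\ell+1}$, put
$$\zeta_{2^\ell}=\pi_\ell^{-1/2}\sigma_{2^\ell}\mathbf 1_{\{S=\ell\}},\qquad\zeta_j=(2/\pi_\ell)^{1/2}\sigma_j\mathbf 1_{\{S=\ell,\ \sigma_{2^\ell}=U\}}.$$
Given $U$, the scores $(\zeta_j)_{j\ge2}$ are centered and orthonormal, so $(\mathscr A_1)$ and $(\mathscr A_2)$ hold. Their third moments, however, depend on $U$. On $\{S=\ell\}$,
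$$\|X\|^2\le\alpha_1+C2^{\ell(q-p)},\qquad\langle X,A^{-1}X\rangle\le1+C2^{\ell q}\min\{1,(D/2^\ell)^p\}.$$
The second bound is attained up to a constant when $\sigma_{2^\ell}=U$. Hence $X$ is bounded and $\kappa\asymp D^q$. Also $N\asymp D$.

## 6. Proofs

### 6.1. Preliminary results

Put $s_i=\sum_jw_{ij}\le1$. Partition $\mathbb R$ into consecutive cells of length $b_0h$. Let $z(i)$ be the cell of $Y_i$, let $n_z$ be the number of observations in cell $z$, and let $b=\lceil b_1/b_0\rceil$.

In (R), Chernoff's bound and a union bound show that $\min_i\sum_l\mathcal K((Y_l-Y_i)/h)\ge cnh$ with probability tending to one. In that setting we work on this event, which depends only on the $Y_i$, and restrict all expectations to it.

**Lemma 6.1.**

(i) *We have $w_{ij}=0$ if $|z(i)-z(j)|>b$. Moreover $w_{ij}\le C/\max(n_{z(i)},m)$ and $\sum_iw_{ij}\le C$.*

(ii) $\operatorname{Av}(1-s_i)=o_p(1)$.

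(iii) *If $(\xi_j,Y_j)$ are i.i.d. and $\xi\in L^k$, $k\in\{2,4\}$, then $\operatorname{Av}|\sum_jw_{ij}\xi_j-\mathbb E(\xi_i|Y_i)|^k=o_p(1)$.*

*Proof.* The denominator of $w_{ij}$ is at least $\max(c_0n_{z(i)},cm)$. Summing over the $2b+1$ cells near $z(j)$ bounds the column sums. This gives (i).

If $s_i<1$, then $c_0n_{z(i)}<nhe_n$. Thus, for any interval $\mathcal I$,
$$\#\{i:Y_i\in\mathcal I,\ s_i<1\}\le Cne_n(|\mathcal I|+h).\tag{4}$$
Taking $\mathcal I$ fixed and large gives (ii).

For (iii) we use the approximation argument of Stone [13]. By Jensen's inequality and (i), $\operatorname{Av}|\sum_jw_{ij}x_j|^k\le C\operatorname{Av}|x_i|^k$ for all $(x_j)$. By density in $L^k$, two cases then suffice. If $\xi$ is bounded and $\mathbb E(\xi|Y)=0$, the weighted sum is bounded and has conditional variance at most $C/m$. If $\xi$ is a bounded, uniformly continuous function of $Y$, the claim follows from $h\to0$ and (ii). ∎

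Put $\eta=\|A^{-1}(\hat\Gamma-\Gamma)\|$, $P=Q\Gamma$ and $\hat B=QL$. A Hilbert–Schmidt variance computation gives
$$\mathbb E\eta^2\le n^{-1}\,\mathbb E\big(\|A^{-1}X\|^2\|X\|^2\big).\tag{5}$$
Under $(\mathscr A_3)$ this is $o(1/(nt^2))$, by dominated convergence, because $tA^{-1}\to0$ strongly. For bounded $X$ it is $O(\epsilon_1^2)$. So $\eta=o_p(1)$ in all four theorems, and we may work on $\{\eta\le1/4\}$.

**Lemma 6.2.** *On $\{\eta\le1/4\}$:*

(i) *$-\eta A\le\hat\Gamma-\Gamma\le\eta A$, and $\langle x,Ax\rangle\le4\langle x,\hat\Gamma x\rangle$ for $x\in\hat S_D$;*

(ii) *$\|QA\|\le4$, $\|A^{1/2}QA^{1/2}\|\le4$ and $\|P-\hat\Pi\|\le4\eta$;*

(iii) *$\|A^{1/2}(I-\hat\Pi)\|\le2\sqrt t$, $\|(I-\hat\Pi)\Pi'\|\le8\eta$ and $\|\hat B-B\|\le C\eta+\epsilon_0$;*

(iv) $\|A^{1/2}(Q-\Gamma^{-1})\Pi'A^{1/2}\|\le C\eta$.

*Proof.* Let $E=\hat\Gamma-\Gamma$ and $\hat A=\hat\Gamma+tI$. The self-adjoint operator $A^{-1/2}EA^{-1/2}$ is similar to $A^{-1}E$, so its norm is at most $\eta$. Hence $\frac34A\le\hat A\le\frac54A$, and the $D$th eigenvalue of $\hat\Gamma$ lies in $[t/2,3t/2]$. This gives (i), together with $\|Q\hat A\|\le3$ and $\|(I-\hat\Pi)\hat A\|\le5t/2$.

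Since $\|\hat A^{-1}A\|=\|(I+A^{-1}E)^{-1}\|\le4/3$, we get $\|QA\|\le4$ and $\|(I-\hat\Pi)A\|\le4t$. Similarity and the identity $P-\hat\Pi=-QE$ give (ii). The first bound of (iii) follows as well.

Next we argue as in [5]. The operator $T=(I-\hat\Pi)\Pi'$ satisfies $T\Gamma=\hat\Gamma T-(I-\hat\Pi)E\Pi'$. Hence $2t\|T\|\le\frac32t\|T\|+4t\eta$, that is, $\|T\|\le8\eta$. Since $\hat B=PB$, (iii) follows.

Finally,
$$A^{1/2}(Q-\Gamma^{-1})\Pi'A^{1/2}=-A^{1/2}(T+QE)A^{-1/2}\cdot A\Gamma^{-1}\Pi'.$$
The first factor has norm at most $20\eta$, and the second at most $3/2$. ∎

In particular, $\hat B\to B$ and $\hat\Pi x\to x$ in probability for each fixed $x$. We also use the bounds $\|A^{-1/2}L\|\le1$ and $\|QA^{1/2}\|\le4t^{-1/2}$.

Let $\mathcal F=\sigma(U_j,Y_j:j\le n)$. Given $\mathcal F$, the $V_j$ are independent and satisfy (2). Define
$$\rho_i=\sum_jw_{ij}U_j,\qquad a_i=\sum_jw_{ij}U_jU_j^*-\rho_i\rho_i^*-s_iI,\qquad v_i=\sum_jw_{ij}V_j,$$
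$$J_i=\sum_jw_{ij}V_j(U_j-\rho_i)^*,\qquad F_i=\sum_jw_{ij}(V_jV_j^*-\Gamma_0),$$
$$H_i=a_iL^*+J_i^*,\qquad\Theta_i=F_i+J_iL^*-v_iv_i^*.$$
Substituting $X=LU+V$ gives
$$\hat r_i=L\rho_i+v_i,\qquad\hat C_i=s_i\Gamma+LH_i+\Theta_i,\qquad Q\hat C_i=s_iP+\hat BH_i+Q\Theta_i,\tag{6}$$
$$\hat\Gamma_I=2\operatorname{Av}(\hat B\rho_i+Qv_i)\hat r_i^*+\operatorname{Av}(Q\hat C_i)^2-\hat\Pi.\tag{7}$$
By Lemma 6.1,
$$\operatorname{Av}\|\rho_i-\rho(Y_i)\|^4+\operatorname{Av}\|a_i-a(Y_i)\|^2=o_p(1).\tag{8}$$

**Lemma 6.3.** *For every deterministic bounded operator $T$,*
$$\mathbb E\operatorname{Av}\big(\|T\Theta_i\|^2+\|TJ_i\|^2+\|Tv_i\|^2\big)\le\frac Cm\,\mathbb E\big[\|TV\|^2(1+\|V\|^2)\big].$$
*The right side is $O(1/m)$ for $T=I$ and $o(1/(mt^2))$ for $T=A^{-1}$. For bounded $X$, it is $O(N/m)$ for $T=A^{-1/2}$.*

*Proof.* Given $\mathcal F$, each of $TF_i$, $TJ_i$ and $Tv_i$ is a sum of independent centered terms. We add their Hilbert–Schmidt variances, using
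$$\sum_jw_{ij}\|U_j-\rho_i\|^2\le\sum_jw_{ij}\|U_j\|^2,\qquad\operatorname{Av}\sum_jw_{ij}^2x_j\le\frac Cm\operatorname{Av}x_i\quad(x_j\ge0).$$
For $v_iv_i^*$, expanding the product gives, for any deterministic bounded $T'$,
$$\mathbb E\big(\|Tv_i\|^2\|T'v_i\|^2\big|\mathcal F\big)\le\sum_jw_{ij}^4\,\mathbb E\big(\|TV_j\|^2\|T'V_j\|^2\big|\mathcal F\big)+3\Big(\sum_jw_{ij}^2\Big)^2\mathbb E\|TV\|^2\,\mathbb E\|T'V\|^2.\tag{9}$$
Take $T'=I$. The special cases follow as after (5). ∎

The next lemma controls the average of the squared local errors in operator norm, with no logarithmic loss.

**Lemma 6.4.** *Let $X$ be bounded and $\epsilon_2=O(1)$, and put $\tilde\Theta_i=A^{-1/2}\Theta_iA^{-1/2}$. Then*
$$\operatorname{Av}\|A^{-1/2}v_i\|^4=O_p(N/m),\qquad\|\operatorname{Av}\tilde\Theta_i\tilde\Theta_i^*\|=O_p\Big(\frac\kappa m+\frac{\kappa N^{1/4}}{\sqrt{nm}}\Big).$$

*Proof.* Let $Z_j=A^{-1/2}V_j$. Then $\|Z_j\|^2\le C\kappa$, $\mathbb E(Z_jZ_j^*|\mathcal F)\le I$ and $\mathbb E(\|Z_j\|^2|\mathcal F)\le N$. The hypothesis gives
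$$N/m\le\sqrt{\kappa N}/m=\sqrt t\,\epsilon_2\to0,\qquad\kappa N/m=\sqrt{\kappa tN}\,\epsilon_2\le C\sqrt N.\tag{10}$$
By (9), $\mathbb E(\|A^{-1/2}v_i\|^4|\mathcal F)\le C(\kappa N/m^3+N^2/m^2)\le CN/m$, which is the first claim. By Lemma 6.3, $\operatorname{Av}\|A^{-1/2}J_i\|^2=O_p(N/m)$. Since $N\le\kappa$, it remains to bound $\operatorname{Av}\tilde F_i^2$, where $\tilde F_i=A^{-1/2}F_iA^{-1/2}$.

In the rest of this proof, expectations are conditional on $\mathcal F$. We have
$$\mathbb E\tilde F_i^2\le\sum_jw_{ij}^2\,\mathbb E(\|Z_j\|^2Z_jZ_j^*)\le\frac{C\kappa}mI,\qquad\mathbb E\|\tilde F_i\|_2^2\le\frac{C\kappa N}m\le C\sqrt N.$$

We use two classical inequalities.

- The noncommutative Khintchine inequality [12]: $\mathbb E\|\sum_j\sigma_jx_j\|_8^4\le C\|\sum_jx_j^2\|_4^2$, for fixed self-adjoint $x_j$ and independent symmetric signs $\sigma_j$.
- The type 2 inequality [14]: $\mathbb E\|\sum_zT_z\|_4^2\le C\sum_z\mathbb E\|T_z\|_4^2$, for independent centered operators $T_z$.

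Let $\omega_i=\max_jw_{ij}$. Symmetrization and the first inequality yield
$$\mathbb E\|\tilde F_i^2\|_4^2=\mathbb E\|\tilde F_i\|_8^4\le C\kappa^2\omega_i^2\,\mathbb E\Big\|\sum_jw_{ij}Z_jZ_j^*\Big\|_4^2\le C\kappa^2\omega_i^2\,\mathbb E\big(N^{1/4}+\|\tilde F_i\|_2\big)^2\le C\kappa^2\omega_i^2\sqrt N.$$
Put $T_z=n^{-1}\sum_{i:z(i)=z}(\tilde F_i^2-\mathbb E\tilde F_i^2)$. Within each residue class of $z$ modulo $2b+1$, these operators are conditionally independent. The second inequality and Lemma 6.1(i) give
$$\mathbb E\Big\|\sum_zT_z\Big\|_4^2\le\frac{C\kappa^2\sqrt N}{n^2}\sum_z\frac{n_z^2}{\max(n_z,m)^2}\le\frac{C\kappa^2\sqrt N}{nm}.$$
Since $\|\cdot\|\le\|\cdot\|_4$, the lemma follows. ∎

**Lemma 6.5.** *Let $X$ be bounded, $\epsilon_1\to0$ and $\epsilon_2=O(1)$. Put $\Xi=\operatorname{Av}\Theta_iQ\Theta_i$. Then*
$$\|A^{-1/2}\Xi\|=O_p\big(\sqrt t\,(\epsilon_1+\epsilon_2)\big),\qquad\|Q\Xi\|=O_p(\epsilon_1+\epsilon_2).\tag{11}$$
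*Moreover, in operator norm,*
$$\hat\Gamma_I=\theta\hat\Pi+\hat BM+Q\Xi+O_p(\epsilon_1)+o_p(\epsilon_2),\tag{12}$$
*where $\theta=o_p(1)$ is a scalar and $M=\Lambda L^*+o_p(1)$.*

*Proof.* By the Cauchy–Schwarz inequality and Lemmas 6.2–6.4,
$$t^{-1}\|A^{-1/2}\Xi\|^2\le\frac{16}t\,\|\operatorname{Av}\tilde\Theta_i\tilde\Theta_i^*\|\ \operatorname{Av}\|A^{-1/2}\Theta_i\|^2=O_p\big(\epsilon_2^2+(\kappa t)^{1/4}\epsilon_2^{3/2}\epsilon_1\big).$$
As $\kappa t$ and $\epsilon_2$ are bounded, (11) follows.

Let $\gamma_i$ be uniformly bounded $\mathcal F$-measurable scalars. Because the column sums of $(w_{ij})$ are bounded,
$$\operatorname{Av}\gamma_i(F_i+J_iL^*)=\frac1n\sum_j\big[c_j(V_jV_j^*-\Gamma_0)+V_jd_j^*\big],$$
with bounded $\mathcal F$-measurable scalars $c_j$ and vectors $d_j$. After left multiplication by $A^{-1/2}$, this has conditional second moment $O(N/n)$. The same holds for $\operatorname{Av}\gamma_iv_i$.

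By Lemma 6.3, both $\operatorname{Av}\|A^{-1/2}v_i\|\|v_i\|$ and $\operatorname{Av}\|A^{-1/2}\Theta_i\|\|J_i\|$ are $O_p(\sqrt N/m)$. Consequently,
$$Q\operatorname{Av}\gamma_i\Theta_i,\quad Q\operatorname{Av}\gamma_iv_i,\quad Q\operatorname{Av}v_iv_i^*,\quad Q\operatorname{Av}\Theta_i\hat BJ_i^*\quad\text{are all }O_p(\epsilon_1+\epsilon_2/\sqrt\kappa).\tag{13}$$
Note that $\kappa\to\infty$.

By (6),
$$(Q\hat C_i)^2=s_i^2P^2+s_iP\hat BH_i+\hat BH_iQ\hat C_i+Q\Theta_iQ\Theta_i+\big[s_iPQ\Theta_i+s_iQ\Theta_iP+Q\Theta_i\hat BH_i\big].$$
The average of the bracket, and $\operatorname{Av}Qv_i\hat r_i^*$, are controlled by (13), with $\gamma_i$ equal to $s_i$ or to an entry of $a_i$ or $\rho_i$. Also $P^2=\hat\Pi+O(\eta)$ and $P\hat B=\hat B+O(\eta)$, where $\eta=O_p(\epsilon_1)$. So (7) gives (12), with
$$\theta=\operatorname{Av}s_i^2-1,\qquad M=\operatorname{Av}\big[2\rho_i\hat r_i^*+s_iH_i+H_i(s_iP+\hat BH_i+Q\Theta_i)\big].$$
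Lemma 6.1(ii) gives $\theta=o_p(1)$. By Lemma 6.3 and (10),
$$\operatorname{Av}H_iQ\Theta_i=\operatorname{Av}(a_i\hat B^*\Theta_i+J_i^*Q\Theta_i)=O_p(m^{-1/2}+N/m)=o_p(1).$$
Therefore (8) gives $M\to(2\mathbb E\rho\rho^*+2\mathbb Ea+\Lambda)L^*=\Lambda L^*$ in probability. ∎

**Lemma 6.6.** *Let $\nu=\operatorname{Av}\sum_jw_{ij}^2$. For the uniform pair in (R), with probability tending to one, $\sum_jw_{ij}^2\ge cs_i^2/m$ for all $i$. In Model 1, in either setting, $1/\nu=O_p(4^\ell m)$ along $n_\ell$.*

*Proof.* Let $\bar n_i=\#\{j:|Y_j-Y_i|\le b_1h\}$, so that $\sum_jw_{ij}^2\ge s_i^2/\bar n_i$. For uniform $Y$, Chernoff's bound gives $\max_i\bar n_i\le Cnh$ with probability tending to one. Together with Lemma 6.1(ii), this settles (R).

In (G), let $\mathcal I=[\tau_\ell,2\tau_\ell]$ and $p_\ell=\mathbb P(Y\in\mathcal I)\ge c2^{-\ell}$. We have $np_\ell\to\infty$ and $e_n|\mathcal I|=4^{-\ell}=o(p_\ell)$. By (4), with probability tending to one, at least $np_\ell/2$ indices satisfy $Y_i\in\mathcal I$ and $s_i=1$.

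The $\mathcal N(0,\tau^2)$ density at $y$ is at most $C\min(1/\tau,\tau/y^2)$. By (3), the density of $Y$ on $[\tau_\ell/2,\infty)$ is therefore at most $C2^{-\ell}/\tau_\ell=C2^\ell e_n$. Hence $\mathbb E\sum_{i:Y_i\in\mathcal I}\bar n_i\le Cnp_\ell2^\ell m$. The Cauchy–Schwarz inequality gives
$$n\nu\ge\frac{(np_\ell/2)^2}{\sum_{i:Y_i\in\mathcal I}\bar n_i},$$
so $1/\nu=O_p(2^\ell m/p_\ell)=O_p(4^\ell m)$. ∎

### 6.2. Proofs of the theorems

#### 6.2.1. Proof of Theorem 4.1

By Lemmas 6.2 and 6.3,
$$\operatorname{Av}\big(\|Q\Theta_i\|^2+\|Qv_i\|^2\big)=o_p(1/(mt^2))=o_p(1).$$
With (6) and (8), this gives $\operatorname{Av}\|Q\hat C_i-\hat\Pi-Ba(Y_i)L^*\|^2=o_p(1)$. Now use $\hat\Pi B\to B$, $\hat\Pi L\to L$, $L^*B=I$ and the law of large numbers:
$$\operatorname{Av}(Q\hat C_i)^2=\hat\Pi+B(2\mathbb Ea+\Lambda)L^*+o_p(1).$$
The first term of (7) converges to $2B(\mathbb E\rho\rho^*)L^*=-2B(\mathbb Ea)L^*$. Hence $\hat\Gamma_I\to B\Lambda L^*$ in operator norm, in probability.

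Norm convergence implies convergence of the Riesz projections at the nonzero eigenvalues of $\Gamma_I$, while the rest of the spectrum tends to zero. When these eigenvalues are simple, the projections have rank one, and the eigenvectors converge up to sign. ∎

#### 6.2.2. Proof of Theorem 4.2

We work in Model 1, along $n=n_\ell$. The operator $G_+=\hat G+\hat\Gamma$ is nonnegative, and
$$\hat\lambda_1+1=\max_{x\in\hat S_D}\frac{\langle x,G_+x\rangle}{\langle x,\hat\Gamma x\rangle}.$$
Each $\hat C_i$ is nonnegative, so $|x|_*=(\operatorname{Av}\langle x,\hat C_ix\rangle^2)^{1/4}$ is a seminorm. For $x\in\hat S_D$ and any $y$, we have $\langle y,x\rangle^2\le\langle y,Qy\rangle\langle x,\hat\Gamma x\rangle$. Taking $y=\hat C_ix$ and averaging gives
$$\hat\lambda_1+1\ge|x|_*^4\big/\langle x,\hat\Gamma x\rangle^2\qquad(0\neq x\in\hat S_D).\tag{14}$$

*A large spurious eigenvalue.* Put $x=\alpha_{j_\ell}^{-1/2}\phi_{j_\ell}$, $\pi=\pi_\ell$ and $\xi_j=\langle x,X_j\rangle$. The $\xi_j$ are independent of $\mathcal F$, with $\mathbb E\xi^4=\pi^{-1}$ and $\mathbb E\xi^8=\pi^{-3}$. Let $g_j=n^{-1}\sum_iw_{ij}^2\le C/(nm)$. Then
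$$\operatorname{Av}\Big(\sum_jw_{ij}\xi_j^2\Big)^2\ge\sum_jg_j\xi_j^4.$$
The right side has conditional mean $\nu/\pi$. By Lemma 6.6 and (3), its conditional variance divided by its squared mean is at most $C/(nm\nu\pi)=O_p(2^{-\ell})$. Moreover,
$$\mathbb E\Big[\operatorname{Av}\Big(\sum_jw_{ij}\xi_j\Big)^4\Big|\mathcal F\Big]\le\operatorname{Av}\Big[3\Big(\sum_jw_{ij}^2\Big)^2+\frac1\pi\sum_jw_{ij}^4\Big]\le\frac{C\nu}{m\pi}.$$
The triangle inequality and Lemma 6.6 therefore give
$$|x|_*^4\ge(1-o_p(1))\,\nu/\pi,\qquad\pi/\nu=O_p(8^\ell mt^2).\tag{15}$$

By (6), (8) and Lemma 6.3 with $T=I$,
$$\operatorname{Av}\|A^{-1/2}\hat C_i\|^2=O_p\Big(1+\frac1{mt}\Big),\qquad\operatorname{Av}\|A^{-1/2}\hat C_iA^{-1/2}\|^2=O_p\Big(1+\frac1{mt^2}\Big).\tag{16}$$
Lemma 6.2(iii) gives $\|A^{1/2}(I-\hat\Pi)x\|\le C\eta$, and $\eta^2=O_p(4^{-\ell})$ by (3) and (5). Hence
$$|(I-\hat\Pi)x|_*^4=O_p\big(16^{-\ell}/(mt^2)\big)=o_p(\nu/\pi).$$
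Thus (15) also holds for $\hat\Pi x$. Since $\langle\hat\Pi x,\hat\Gamma\hat\Pi x\rangle\le\langle x,\hat\Gamma x\rangle\le2$, inequality (14) yields
$$(\hat\lambda_1+1)^{-1}=O_p(8^\ell mt^2)=o_p(1).\tag{17}$$

*Its eigenvector misses the true index.* By (16), $\langle\hat B,G_+\hat B\rangle=O_p(1+1/(mt))$. The eigenvalue equation gives
$$\langle\hat B,G_+\hat\beta_1\rangle=(\hat\lambda_1+1)\langle\hat B,\hat\Gamma\hat\beta_1\rangle=(\hat\lambda_1+1)\langle L,\hat\beta_1\rangle.$$
By the Cauchy–Schwarz inequality for $G_+$, followed by (17) and (3),
$$\frac{\langle L,\hat\beta_1\rangle^2}{\langle\hat\beta_1,\hat\Gamma\hat\beta_1\rangle}\le\frac{\langle\hat B,G_+\hat B\rangle}{\hat\lambda_1+1}=O_p(8^\ell mt^2+8^\ell t)=o_p(1).$$
By Lemma 6.2(i), $\hat\Gamma$ can be replaced by $\Gamma$ in the denominator. Since $L=\sqrt{\alpha_1}\phi_1$, this is the third limit in the theorem. The second follows because $\langle\hat\beta_1,\Gamma\hat\beta_1\rangle\le\alpha_1$. ∎

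#### 6.2.3. Proof of Theorem 4.3

Lemma 6.5 gives $\hat\Gamma_I\to B\Lambda L^*$ in probability. If $\Lambda$ is nonsingular, it follows that $\hat\lambda_K$ is bounded away from zero with probability tending to one. For $k\le K$, applying (12) to $\hat\beta_k$ gives
$$(\hat\lambda_k-\theta)\hat\beta_k=BM\hat\beta_k+(\hat B-B)M\hat\beta_k+O_p(\epsilon_1+\epsilon_2).$$
The first term on the right lies in $\mathcal S$. The second is $O_p(\epsilon_0+\epsilon_1)$ by Lemma 6.2(iii). ∎

#### 6.2.4. Proof of Theorem 4.4

We work in Model 2. Let $\ell$ be the largest integer with $\alpha_{2^{\ell+1}}\ge2t$, and write
$$\phi=\phi_{2^\ell},\quad\alpha=\alpha_{2^\ell},\quad\pi=\pi_\ell,\quad d=2^\ell-1,\quad\xi=\zeta_{2^\ell},\quad W=\sum_{2^\ell<j<2^{\ell+1}}\zeta_j\phi_j.$$
Then $d\asymp D\asymp N$, $\alpha\asymp t$ and $d/\pi\asymp\kappa$. Since $q>1$, both $1/\pi$ and $N$ are $o(\kappa)$.

Given $(U,Y)$, the vectors $W$ and $\xi W$ are centered, and $W$ has identity covariance on its block. Furthermore,
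$$\mathbb E(\xi\|W\|^2|U,Y)=d\pi^{-1/2}U,\qquad\mathbb E(\xi^2\|W\|^2|U,Y)=d/\pi,\qquad\|W\|^2\le2d/\pi.\tag{18}$$
Let $\xi_j,W_j$ be the sample values, and put $\delta=\sqrt{\kappa N}/m=\sqrt t\,\epsilon_2$. We claim that, with probability tending to one,
$$\langle\phi,Q\Xi B\rangle\ge c\,\epsilon_2.\tag{19}$$

*Removing the random inverse.* By (2), $\Theta_iB=J_i$. By Lemma 6.2(iv), $\|A^{1/2}(Q\phi-\phi/\alpha)\|\le C\eta/\sqrt t$. Together with (11), this gives
$$\sqrt\alpha\,\langle\phi,Q\Xi B\rangle=\operatorname{Av}\langle x_i,QJ_i\rangle+o_p(\delta),\qquad x_i=\alpha^{-1/2}\Theta_i^*\phi.$$
When $\xi\ne0$, we have $V=\sqrt\alpha\,\xi\phi+\Gamma^{1/2}W$. Therefore $x_i=\Gamma^{1/2}y_i+x_i'$, where $y_i=\sum_jw_{ij}\xi_jW_j$ and
$$x_i'=\sqrt\alpha\,\phi\sum_jw_{ij}(\xi_j^2-1)+L\sum_jw_{ij}\xi_j(U_j-\rho_i)-v_i\sum_jw_{ij}\xi_j.$$
The first two sums have conditional variances $O(1/(\pi m))$ and $O(1/m)$. For the third term, use $|\sum_jw_{ij}\xi_j|\le C\|A^{-1/2}v_i\|$ and Lemma 6.4. We obtain
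$$\operatorname{Av}\|A^{-1/2}x_i'\|^2=O_p\big((\pi^{-1}+N)/m\big)=o_p(\kappa/m).$$
Since $\operatorname{Av}\|A^{-1/2}J_i\|^2=O_p(N/m)$, the $x_i'$ contribute $o_p(\delta)$.

Next, $y_i$ lies in the range of $\Pi'$, and $\operatorname{Av}\|y_i\|^2=O_p(\kappa/m)$ by (18). By Lemma 6.2(iv), replacing $Q\Gamma^{1/2}y_i$ with $\Gamma^{-1/2}y_i$ costs $O_p(\eta\delta)$. Hence
$$\sqrt\alpha\,\langle\phi,Q\Xi B\rangle=\mathcal T+o_p(\delta),\qquad\mathcal T=\sum_{j,l}g_{jl}\,\xi_j\langle W_j,W_l\rangle,\qquad g_{jl}=\frac1n\sum_iw_{ij}w_{il}(U_l-\rho_i).$$

*Mean and variance of $\mathcal T$.* Only the terms with $j=l$ have nonzero conditional mean. By (18), Lemma 6.6 and $|\rho_i|\le1$, with probability tending to one,
$$\mathbb E(\mathcal T|\mathcal F)=\frac d{\sqrt\pi}\operatorname{Av}\sum_jw_{ij}^2(1-\rho_iU_j)\ge\frac{cd}{m\sqrt\pi}\operatorname{Av}s_i^2(1-|\rho_i|).$$
The last average tends to $1-\mathbb E|Y|=1/2$, and $d/(m\sqrt\pi)\asymp\delta$.

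We have $|g_{jl}|\le C/(nm)$ and $\sum_{j,l}|g_{jl}|\le2$. The diagonal terms are conditionally independent. Two off-diagonal terms are conditionally uncorrelated unless they involve the same unordered pair. So (18) gives
$$\operatorname{Var}(\mathcal T|\mathcal F)\le C\Big(\frac{\kappa^2}{nm^2}+\frac\kappa{nm}\Big)=C\delta^2\,\frac{\kappa+m}{nN}=o(\delta^2),$$
because $\kappa\le C/t=o(n)$ and $m\le n$. Thus $\mathcal T\ge c\delta$ with probability tending to one, which proves (19).

*Passing to the eigenvector.* Choose the sign of $\hat\beta_1$ so that $\langle\hat\beta_1,\phi_1\rangle\ge0$, and let $\Delta=\|\hat\beta_1-\phi_1\|$. Then $\Delta\le\sqrt2\operatorname{dist}(\hat\beta_1,\mathcal S)$. By (12) and $\epsilon_1=o(\epsilon_2)$,
$$(\hat\lambda_1-\theta)\langle\phi,\hat\beta_1\rangle=\langle\phi,\hat B\rangle M\hat\beta_1+\langle\phi,Q\Xi\hat\beta_1\rangle+o_p(\epsilon_2).$$
Here $\hat\lambda_1$, $\|M\|$ and $\|Q\Xi\|$ are $O_p(1)$, and $|\langle\phi,\hat\beta_1\rangle|\le\Delta$. Also $|\langle\phi,\hat B\rangle|\le\|\hat B-B\|=O_p(\epsilon_1)$, since $\epsilon_0=0$ for large $n$. As $\phi_1=\sqrt{\alpha_1}B$, (19) now gives
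$$c\,\epsilon_2\le O_p(1)\,\Delta+o_p(\epsilon_2).$$
Hence $\epsilon_2/\Delta=O_p(1)$. ∎
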